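\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\renewcommand{\thecondition}{S\arabic{condition}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\treg}{\widehat{\tau}^{Reg}}
\newcommand{\twald}{\widehat{\tau}^{Wald}}

\begin{document}

\title{A Short Proof of the Validity of Confidence Intervals for Sample Complier Average Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For completely randomized experiments with non-compliance, Zhong, Johansson and Zhang proposed regression adjusted confidence intervals for the sample complier average causal effect. Their main theorem states that the EHW, HC2 and HC3 versions are asymptotically equivalent and conservative. We give a short proof, in which one inequality for the hat matrix is applied to three vectors. The only limit theorem cited is Lindeberg's theorem for independent variables, and their theorem on the Wald interval is the case of no covariates. The coverage claim for the adjusted intervals needs a proviso that the original proof uses tacitly: the residual variances must not tend to zero in both arms. We show that the claim is false without it.
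\end{abstract}

\section{Introduction}

When some participants in a randomized experiment do not follow their assignment, a natural estimand is the complier average causal effect (CACE) of \cite{AIR}. If the participants are not a random sample from a larger population, the relevant version is the sample CACE, and inference must rest on the randomization alone.

\cite{ZJZ}, henceforth ZJZ, construct confidence intervals for the sample CACE from the Wald estimator and from a regression adjustment estimator. Their main result, Theorem 5, concerns the adjusted intervals with the Eicker--Huber--White (EHW), HC2 and HC3 variance estimators. Its proof starts from the asymptotic theory of regression adjustment in \cite{LD17} and adds a block-by-block analysis of the sandwich matrix.

This paper gives a proof that needs neither. A regression coefficient is a weighted sum of outcomes, and its sandwich variance is a weighted sum of squared residuals. It is therefore enough to show that the leverages are small, that the weights are close to those of a difference in means, and that the residuals are close to the finite population residuals. One inequality yields all three facts.

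The ingredients have a history. The weighted forms are familiar in survey sampling \citep{SSW,Valliant} and in causal inference \citep{CZ}. Controlling least squares weights by leverages is an idea found in \cite{Huber}, and our normal approximation uses the coupling of \cite{Hajek}. What we add is the reduction of the theorem to the single inequality, and a counterexample in the degenerate case.

Section 2 sets up the problem. Sections 3 and 4 state the results for the two estimators, and Section 4 also reviews the earlier approaches. Section 5 concludes. The conditions and all proofs are in the Supplementary Material that follows.

\section{Sample Complier Average Causal Effect}

Among $n$ units, a uniformly random set of $n_1$ is assigned to treatment ($Z_i=1$) and the other $n_0$ to control ($Z_i=0$). Under assignment $z$, unit $i$ would receive treatment $W_i(z)\in\{0,1\}$ and have outcome $Y_i(z)$. These are fixed numbers. We observe $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$, collected in vectors $\bm W$ and $\bm Y$. With no defiers, at least one complier and the exclusion restriction, the fraction of compliers and the sample CACE are
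\[
p_{co}=\frac1n\sum_{i}\{W_i(1)-W_i(0)\},\qquad
\tau=\frac{1}{np_{co}}\sum_{i}\{Y_i(1)-Y_i(0)\}.
\]
Following ZJZ, put $B_i(z)=Y_i(z)-\tau W_i(z)$. By the definition of $\tau$, the $B_i(0)$ and the $B_i(1)$ have the same mean, which we call $\mu$.

Limits are taken along a sequence of finite populations with $n\to\infty$. Fix $\alpha\in(0,1)$ and let $\nu$ be the $1-\alpha/2$ quantile of $N(0,1)$. An interval is \emph{asymptotically conservative} if the probability that it is defined and contains $\tau$ has limit inferior at least $1-\alpha$.

\section{The Wald Estimator}

Let $\bm d$ have entries $d_i=Z_i/n_1-(1-Z_i)/n_0$, so that $\bm d^\top\bm Y$ is the difference in means of the outcome. The Wald estimator is $\twald=\bm d^\top\bm Y/\bm d^\top\bm W$. Writing $S_z^2$ for the sample variance of $Y_i-\twald W_i$ in arm $z$, with divisor $n_z-1$, the associated interval is
\begin{equation}\label{ci:wald}
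\twald\pm\nu\sqrt{S_1^2/n_1+S_0^2/n_0}\,\big/\,|\bm d^\top\bm W|.
\end{equation}
The next statement combines Theorems 1 and 2 of ZJZ. Conditions~\ref{c1} and~\ref{c2} are theirs, and are restated in the Supplementary Material.

\begin{theorem}\label{t:wald}
Under Condition~\ref{c1}, $\twald-\tau=O_p(n^{-1/2})$ and the interval \eqref{ci:wald} is asymptotically conservative.
\end{theorem}

\section{The Regression Adjustment Estimator}

\subsection{Definition of the Estimator and the Confidence Intervals}

Let $\bm x_i\in\mathbb R^K$ be fixed covariates with $\sum_i\bm x_i=\bm0$, and let $\bm u_i=(1,\bm x_i^\top)^\top$. Least squares on $(1,Z_i,\bm x_i,Z_i\bm x_i)$ is a reparametrization of least squares on the matrix $\bm\Omega$ with rows $(Z_i\bm u_i^\top,(1-Z_i)\bm u_i^\top)$. The coefficient on $Z_i$ becomes the difference between the two intercepts. For a response vector $\bm Q$ it therefore equals $\bm a^\top\bm Q$, where
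\[
\bm a=\bm\Omega(\bm\Omega^\top\bm\Omega)^{-1}\bm c,\qquad \bm c=(1,\bm0^\top,-1,\bm0^\top)^\top.
\]
The regression adjustment estimator is $\treg=\bm a^\top\bm Y/\bm a^\top\bm W$.

Let $\bm P=\bm\Omega(\bm\Omega^\top\bm\Omega)^{-1}\bm\Omega^\top$ be the hat matrix, with diagonal entries $h_i$. ZJZ regress $\bm Y-\treg\bm W$ on the same design, which gives residuals $\bm r=(\bm I-\bm P)(\bm Y-\treg\bm W)$. If $\bm L$ is the matrix that maps responses to coefficients, the EHW, HC2 and HC3 covariance estimators are $\bm L\,\mathrm{diag}\{r_i^2/(1-h_i)^j\}\bm L^\top$ with $j=0,1,2$ respectively \citep{MW}. The row of $\bm L$ for $Z_i$ is $\bm a^\top$, so the three intervals of ZJZ are
\begin{equation}\label{ci:reg}
\treg\pm\nu\,\widehat V_j^{1/2}\big/|\bm a^\top\bm W|,\qquad
\widehat V_j=\sum_i\frac{a_i^2r_i^2}{(1-h_i)^j},\qquad j=0,1,2.
\end{equation}

We allow $K=0$. In that case $\bm a=\bm d$, $h_i=1/n_{Z_i}$ and $\widehat V_1=S_1^2/n_1+S_0^2/n_0$. Thus \eqref{ci:wald} is exactly the HC2 interval without covariates.

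\subsection{Validity of the Confidence Intervals}

\subsubsection{The Approach in ZJZ and Related Work}

ZJZ take the asymptotic normality of the adjusted estimator, and the validity of a Neyman-type variance estimator, from Example 9 of \cite{LD17}. They prove consistency separately and use it to account for the estimation of $\tau$. They then compare the Neyman-type estimator with the sandwich by partitioning its factors into blocks, expanding an inverse by Hua's identity and bounding each block. HC2 and HC3 take a further step, and the Wald interval has its own proof.

Under full compliance, the EHW interval was justified by \cite{Lin} with bounded fourth moments and by \cite{LD20} under conditions like Condition~\ref{c2}. \cite{LeiDing} allow $K$ to grow, using matrix concentration inequalities, and insert leverage-corrected residuals into Neyman's formula. \cite{Ren} also studies $\treg$ in finite populations. \cite{Kakehi} treats general ratios of effects, with a Neyman-type variance estimator and a positive limiting variance. \cite{DLZZ} approximate robust least squares $t$-statistics by self-normalized sums in a much broader framework. Our proof arrives at an approximation of that kind for the ratio $\treg$.

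\subsubsection{An Approach Through the Hat Matrix}

Write the least squares fit of $B_i(z)$ on $\bm u_i$ over all $n$ units as
\begin{equation}\label{resid}
B_i(z)=\mu+\bm\beta_z^\top\bm x_i+e_i(z),\qquad \sum_i\bm u_ie_i(z)=\bm0.
\end{equation}
Let $\bm e$ be the random vector with entries $e_i(Z_i)$, and set
\[
\sigma^2=\frac1{nn_1}\sum_ie_i(1)^2+\frac1{nn_0}\sum_ie_i(0)^2 .
\]
Under Condition~\ref{c2}, $n\sigma^2$ has a finite limit, which is zero only if both residual variances tend to zero.

The inequality behind our proof is $\|\bm P\bm v\|^2\le C\|\bm\Omega^\top\bm v\|^2/n$. Applying it to a coordinate vector, to $\bm a-\bm d$ and to $\bm e$ leads to the following form of Theorems 3 and 5 of ZJZ.

\begin{theorem}\label{t:reg}
Assume Condition~\ref{c2}.
\begin{enumerate}
\item[(a)] We have $\treg-\tau=O_p(\sigma)=O_p(n^{-1/2})$. The three intervals \eqref{ci:reg} are asymptotically equivalent, in that $\widehat V_j=\{1+o_p(1)\}\widehat V_0$.
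\item[(b)] Suppose that $\lim n\sigma^2>0$ or, more generally, that
\begin{equation}\label{lind}
\sigma>0\quad\text{and}\quad\max_{i,z}|e_i(z)|=o(n\sigma).
\end{equation}
Then $\widehat V_j/\sigma^2\to1$ in probability, and each of the three intervals is asymptotically conservative.
\end{enumerate}
\end{theorem}

Requirement \eqref{lind} says that no single residual dominates, and corresponds to Assumption 4 of \cite{LeiDing}. It allows the limiting distribution of $\sqrt n(\treg-\tau)$ to be degenerate.

ZJZ state the coverage claim under Condition~\ref{c2} alone. However, their proof discards terms of order $o_p(n^{-1})$ from the variance estimators, a step that presupposes $\lim n\sigma^2>0$. The next result shows that the unqualified claim is false, and that no weaker restriction on the limits in parts (2) and (3) of the condition would repair it.

\begin{theorem}\label{t:sharp}
Suppose a sequence of populations satisfies Condition~\ref{c2} with $n\sigma^2\to0$. Then there is another sequence satisfying Condition~\ref{c2}, with the same limits in parts (2) and (3), along which each interval \eqref{ci:reg} has coverage at most $1/2+o(1)$.
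\end{theorem}

\section{Discussion}

The proof is short because it works with vectors in $\mathbb R^n$ and never examines an estimated slope or the middle matrix of the sandwich. The estimation of $\tau$ is handled by one triangle inequality. All errors are measured relative to $\sigma$, which is why one argument serves both Condition~\ref{c1} and Condition~\ref{c2}. We neither use nor reprove Theorem 4 of ZJZ, an intermediate result that standardizes by an exact finite-sample variance.

\bigskip
\section*{Supplementary Material: Conditions for the Theorems}

The symbol $\mathbb S$ denotes a variance or covariance over all $n$ units, with divisor $n-1$. The dimension $K$ is fixed, and statements involving $z$ hold for $z=0,1$.

\begin{condition}\label{c1}
(1) $\liminf p_{co}>0$. (2) $n_1/n$ converges to a point of $(0,1)$. (3) $\mathbb S^2_{B(z)}=O(1)$. (4) With $\widehat\tau_B=\sum_id_iB_i(Z_i)$,
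\[
\frac{\max_i\{B_i(z)-\mu\}^2}{\min(n_0,n_1)^2\,\mathrm{Var}(\widehat\tau_B)}\to0 .
\]
\end{condition}

\begin{condition}\label{c2}
(1) $\liminf p_{co}>0$. (2) $n_1/n$ converges to a point of $(0,1)$. (3) $\mathbb S^2_{B(z)}$, $\mathbb S^2_{B(1)-B(0)}$, $\mathbb S_{B(z),\bm x}$ and $\mathbb S_{\bm x\bm x}$ have finite limits, the last of them non-singular. (4) $\max_i\{B_i(z)-\mu\}^2=o(n)$ and $\max_i\|\bm x_i\|^2=o(n)$.
\end{condition}

Condition~\ref{c2} implies the following condition, and so does Condition~\ref{c1} when we take $K=0$. Our argument uses only this and, for coverage, \eqref{lind}.

\begin{condition}\label{c3}
For large $n$, the numbers $p_{co}$, $n_z/n$ and the least eigenvalue of $n^{-1}\sum_i\bm u_i\bm u_i^\top$ are bounded away from zero. Also $\sum_i\|\bm u_i\|^2=O(n)$ and $\max_i\|\bm u_i\|^2=o(n)$.
\end{condition}

\section*{S.1 Propositions and Their Proof}

We use the standard variance bound for simple random sampling. If $A$ is a uniformly random set of $m$ units and $\bm q_1,\dots,\bm q_n$ are fixed vectors with mean $\overline{\bm q}$, then
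\begin{equation}\label{srs}
\E\Big\|\sum_{i\in A}(\bm q_i-\overline{\bm q})\Big\|^2
=\Big\{\frac mn-\frac{m(m-1)}{n(n-1)}\Big\}\sum_i\|\bm q_i-\overline{\bm q}\|^2
\le\frac mn\sum_i\|\bm q_i\|^2 ,
\end{equation}
as one sees by expanding the square. This covers scalars, and matrices with the Frobenius norm. Each arm is such a set $A$. The definition of $\sigma$, and \eqref{srs} applied in each arm, give respectively
\begin{equation}\label{size}
\sum_{i,z}e_i(z)^2\le n^2\sigma^2,\qquad \E(\bm d^\top\bm e)^2\le2\sigma^2 .
\end{equation}

\begin{proposition}\label{p:hat}
Under Condition~\ref{c3}, $\bm\Omega$ has full column rank with probability tending to one, and
\[
\max_ih_i=o_p(1),\qquad \|\bm a-\bm d\|=O_p(1/n),\qquad \|\bm P\bm e\|=o_p(n\sigma).
\]
\end{proposition}

\subsection*{S.1.1 Proof of Proposition~\ref{p:hat}}

The matrix $\bm\Omega^\top\bm\Omega$ is block diagonal, with blocks $\sum_{i:Z_i=z}\bm u_i\bm u_i^\top$. By \eqref{srs}, the mean squared distance of a block from $(n_z/n)\sum_i\bm u_i\bm u_i^\top$ is at most $\sum_i\|\bm u_i\|^4=o(n^2)$. So there is a constant $C$ such that, with probability tending to one, every eigenvalue of $\bm\Omega^\top\bm\Omega$ is at least $n/C$. On that event,
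\begin{equation}\label{key}
\|\bm P\bm v\|^2\le\frac Cn\|\bm\Omega^\top\bm v\|^2\qquad\text{for all }\bm v\in\mathbb R^n .
\end{equation}
The three claims come from three choices of $\bm v$, together with Markov's inequality.
\begin{enumerate}
\item For the $i$th coordinate vector, $\|\bm P\bm v\|^2=h_i$ and $\|\bm\Omega^\top\bm v\|^2=\|\bm u_i\|^2$, which is $o(n)$ uniformly in $i$.
\item For $\bm v=\bm a-\bm d$ we have $\bm P\bm v=\bm v$, since $\bm a$ and $\bm d$ lie in the column space of $\bm\Omega$. With $\overline{\bm x}_z$ the covariate mean in arm $z$, we have $\bm\Omega^\top\bm a=\bm c$ and $\bm\Omega^\top\bm d=(1,\overline{\bm x}_1^\top,-1,-\overline{\bm x}_0^\top)^\top$. Hence $\|\bm\Omega^\top\bm v\|^2=\|\overline{\bm x}_1\|^2+\|\overline{\bm x}_0\|^2$, which is $O_p(1/n)$ by \eqref{srs}.
\item For $\bm v=\bm e$, the two halves of $\bm\Omega^\top\bm v$ are $\sum_{i:Z_i=z}\bm u_ie_i(z)$. They have mean zero by \eqref{resid}, so \eqref{srs} and \eqref{size} give $\E\|\bm\Omega^\top\bm e\|^2\le n^2\sigma^2\max_i\|\bm u_i\|^2=o(n^3\sigma^2)$.
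\end{enumerate}

\begin{proposition}\label{p:clt}
Under Condition~\ref{c3} and \eqref{lind}, every subsequence has a further subsequence along which $\bm d^\top\bm e/\sigma$ converges in distribution to $N(0,\rho^2)$ for some $\rho\in[0,1]$.
\end{proposition}

\subsection*{S.1.2 Proof of Proposition~\ref{p:clt}}

This is the classical argument of \cite{Hajek}, included for completeness. Put $\pi=n_1/n$ and $q_i=\{e_i(1)/n_1+e_i(0)/n_0\}/\sigma$. By \eqref{resid}, $\sum_iq_i=0$ and $\bm d^\top\bm e/\sigma=\sum_iZ_iq_i$. By \eqref{lind}, $\max_i|q_i|\to0$. The Cauchy--Schwarz inequality gives
\[
\sigma^2q_i^2\le\frac{n}{n_0n_1}\Big\{\frac{e_i(1)^2}{n_1}+\frac{e_i(0)^2}{n_0}\Big\},
\qquad\text{so that}\qquad \rho_n^2:=\pi(1-\pi)\sum_iq_i^2\le1 .
\]
Pass to a subsequence along which $\rho_n\to\rho$.

List the units in random order. Let $Z_i$ mark the first $n_1$ and let $Z_i'$ mark the first $N$, where $N$ is an independent $\mathrm{Binomial}(n,\pi)$ variable. The $Z_i'$ are then independent $\mathrm{Bernoulli}(\pi)$ variables. Given $N$, the two marked sets are nested and differ by a uniformly random set of $|N-n_1|$ units. By \eqref{srs},
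\[
\E\Big\{\sum_i(Z_i-Z_i')q_i\Big\}^2\le\frac{\E|N-n_1|}{n}\sum_iq_i^2=O(n^{-1/2}).
\]
Finally, $\sum_iZ_i'q_i=\sum_i(Z_i'-\pi)q_i$ is a sum of independent centered terms with a common bound tending to zero and total variance tending to $\rho^2$. Any such sum converges in distribution to $N(0,\rho^2)$, by Lindeberg's theorem if $\rho>0$ and by Chebyshev's inequality if $\rho=0$.

\section*{S.2 Proof of Theorems}

\subsection*{S.2.1 Proof of Theorems~\ref{t:wald} and~\ref{t:reg}}

Parts 1 and 2 assume Condition~\ref{c3}, and Part 3 also assumes \eqref{lind}. Part 4 returns to the hypotheses of the two theorems. We use the bounds of Proposition~\ref{p:hat} throughout. Let $\bm\Delta=\mathrm{diag}(\bm d)$, whose operator norm is $O(1/n)$.

\medskip\noindent
{\bf Part 1: equivalence.} The $i$th row of $\bm P$ has length $\sqrt{h_i}$, and $\bm a-\bm d=\bm P(\bm a-\bm d)$. Hence
\[
\max_i|a_i-d_i|\le\max_i\sqrt{h_i}\,\|\bm a-\bm d\|=o_p(1/n).
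\]
Since $|d_i|\ge1/n$, both $a_i/d_i$ and $1-h_i$ tend to one in probability, uniformly in $i$. Comparing the sum in \eqref{ci:reg} term by term with $\sum_id_i^2r_i^2$ gives
\begin{equation}\label{equiv}
\widehat V_j=\{1+o_p(1)\}\|\bm\Delta\bm r\|^2,\qquad j=0,1,2,
\end{equation}
whatever the vector $\bm r$. This proves the equivalence.

\medskip\noindent
{\bf Part 2: the estimator.} Because $\|\bm W\|\le\sqrt n$, we have $\bm a^\top\bm W=\bm d^\top\bm W+o_p(1)$, and this is $p_{co}+o_p(1)$ by \eqref{srs}. In particular, the intervals are defined with probability tending to one. By \eqref{resid},
\begin{equation}\label{model}
\bm Y-\tau\bm W=\bm\Omega\bm\theta+\bm e,\qquad \bm\theta=(\mu,\bm\beta_1^\top,\mu,\bm\beta_0^\top)^\top .
\end{equation}
Multiply by $\bm a^\top$ and note that $\bm a^\top\bm\Omega\bm\theta=\bm c^\top\bm\theta=0$. This gives
\begin{equation}\label{num}
(\treg-\tau)\,\bm a^\top\bm W=\bm a^\top\bm e=\bm d^\top\bm e+(\bm a-\bm d)^\top\bm P\bm e=\bm d^\top\bm e+o_p(\sigma).
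\end{equation}
With \eqref{size}, it follows that $\treg-\tau=O_p(\sigma)$.

\medskip\noindent
{\bf Part 3: coverage.} By \eqref{model}, $\bm r=(\bm I-\bm P)\{\bm e-(\treg-\tau)\bm W\}$. Therefore
\[
\|\bm r-\bm e\|\le\|\bm P\bm e\|+\sqrt n\,|\treg-\tau|=o_p(n\sigma),
\]
and so $\|\bm\Delta\bm r\|=\|\bm\Delta\bm e\|+o_p(\sigma)$. The variable $\|\bm\Delta\bm e\|^2=\sum_zn_z^{-2}\sum_{i:Z_i=z}e_i(z)^2$ has mean $\sigma^2$. By \eqref{srs}, \eqref{size} and \eqref{lind}, the term for arm $z$ has variance at most
\[
n_z^{-4}\sum_ie_i(z)^4\le n_z^{-4}\,n^2\sigma^2\max_ie_i(z)^2=o(\sigma^4).
\]
Chebyshev's inequality and \eqref{equiv} now give $\widehat V_j/\sigma^2\to1$ in probability. Combining this with \eqref{num},
\[
T_j:=(\treg-\tau)\,\bm a^\top\bm W\big/\widehat V_j^{1/2}=\bm d^\top\bm e/\sigma+o_p(1).
\]
The $j$th interval contains $\tau$ exactly when $|T_j|\le\nu$. By Proposition~\ref{p:clt}, every subsequence has a further subsequence along which this probability tends to $\Pr\{|N(0,\rho^2)|\le\nu\}\ge1-\alpha$. So the interval is asymptotically conservative.

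\medskip\noindent
{\bf Part 4: the hypotheses.} Under Condition~\ref{c2}, $\bm\beta_z=\mathbb S_{\bm x\bm x}^{-1}\mathbb S_{B(z),\bm x}$ converges. So does the residual variance $\mathbb S^2_{B(z)}-\bm\beta_z^\top\mathbb S_{\bm x\bm x}\bm\beta_z$, and hence $n\sigma^2$. Moreover,
\[
\max_i|e_i(z)|\le\max_i|B_i(z)-\mu|+\|\bm\beta_z\|\max_i\|\bm x_i\|=o(\sqrt n),
\]
so $\lim n\sigma^2>0$ implies \eqref{lind}. This proves Theorem~\ref{t:reg}.

Under Condition~\ref{c1}, take $K=0$ and $j=1$. Then $e_i(z)=B_i(z)-\mu$ and $\widehat\tau_B=\bm d^\top\bm e$. Part (3) of the condition gives $\sigma=O(n^{-1/2})$. Part (4) gives \eqref{lind}, because $\mathrm{Var}(\widehat\tau_B)\le2\sigma^2$ by \eqref{size}. This proves Theorem~\ref{t:wald}.

\subsection*{S.2.2 Proof of Theorem~\ref{t:sharp}}

Let $\bm\gamma_z=\lim\bm\beta_z$. Since $n\sigma^2\to0$, the mean square of $B_i(z)-\bm\gamma_z^\top\bm x_i$ tends to zero. The limits in part (3) of Condition~\ref{c2} are thus determined by the $\bm\gamma_z$ and the covariates.

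Keep the covariates and the arm sizes, let $s$ be an arm with $n_s\le n/2$, and define a new population by
\[
W_i(z)=z,\qquad Y_i(z)=\bm\gamma_z^\top\bm x_i+I(i=1,\ z=s).
\]
Here $p_{co}=1$ and $|\tau|=1/n$. The new $B_i(z)-\bm\gamma_z^\top\bm x_i$ are bounded and have mean square tending to zero, so Condition~\ref{c2} holds with the same limits.

With probability at least $1/2$ we have $Z_1\ne s$, and then $\bm Y=\bm\Omega(0,\bm\gamma_1^\top,0,\bm\gamma_0^\top)^\top$. On this event $\treg=0$ and $\bm r=\bm0$ whenever they are defined. Each interval is then undefined or equal to $\{0\}$, and so misses $\tau$.

\end{document}
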